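\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\vv}{\mathbf v}
\newcommand{\va}{\mathbf a}
\newcommand{\vp}{\mathbf p}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Upper-Surface Pressure Determines an Analytic Airfoil\\
in Compressible Full-Potential Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, in steady compressible potential flow with the Kutta
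condition, the pressure on one surface of an analytic airfoil determines both
surfaces. It suffices to know the upper-surface pressure coefficient at a
sequence of stations tending to the trailing edge. No part of the contour is
assumed known, the Mach number and the incidence may be unknown, and shocks are
allowed away from the edge. The result holds for every adiabatic exponent
$\gamma>1$, every trailing-edge angle below $30^\circ$, and all but countably
many larger angles. It follows from a local rigidity theorem, proved by expanding
the flow at the edge in Chaplygin functions. That theorem is false for
incompressible flow, where families of analytic airfoils of arbitrarily large
dimension have the same upper-surface pressure as a function of arc length. For
subsonic flow past class-shape-transformation airfoils with $d$ coefficients,
almost every choice of $d+2$ upper-surface stations makes the reference airfoil
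the unique global minimizer of the pressure-matching objective.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Inverse airfoil design seeks a profile whose flow has a prescribed surface
pressure. A profile consists of two curves, and the classical formulations supply
one function on each of them. Macedo and Bueno \cite{MB} work with half of these
data. They adjust twelve class-shape-transformation (CST) coefficients, six for
each surface, while their objective compares full-potential pressures only at
stations on the upper surface.

Their formulation suggests a question that precedes any choice of optimizer: does
the pressure on the upper surface determine the lower surface as well? A count of
unknown functions suggests that it does not. Unique continuation does not settle
the matter either, because the curve that carries the measurements is itself
unknown.

The closest earlier results prescribe data on the whole contour. The speed is
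given all around the profile in Lighthill's incompressible theory \cite{Lighthill}
and in its tangent-gas counterpart \cite{DS}; see \cite{EIP} for a general
account. In the mixed problems of Woods \cite{Woods} and Salimov \cite{Salimov},
each part of the contour carries either its shape or flow data. In supersonic
flow, Chen, Pu, and Zhang \cite{CPZ} recover a wedge wall from the pressure on
that same wall. We know of no earlier uniqueness theorem in which one surface
carries no data and neither surface is known.

Three results are proved here. First, for compressible flow, the upper-surface
speed near a trailing edge determines the Taylor series of both surfaces up to a
similarity, even if the speed is known only up to a smooth change of parameter
(Theorem~\ref{thm:rigid}). Hence the chordwise upper-surface pressure determines
an analytic airfoil (Theorem~\ref{thm:analytic}). All trailing-edge angles in
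$(0,\pi/6)$ are covered, and so are all but countably many in $[\pi/6,\pi)$.
Second, the rigidity theorem fails for incompressible flow
(Theorem~\ref{thm:incompressible}). Third, finitely many generic stations suffice
in a subsonic CST family (Theorem~\ref{thm:stations}). For the family and the
reference airfoil of \cite{MB}, fourteen are enough.

The proof compares two airfoils at the first order at which they differ. The
discrepancy consists of three numbers: one for each surface and one for the
parametrization of the data. The incompressible part of the flow imposes one
linear relation on them, and the compressibility corrections impose two more. That
corners and nonlinearities can help in inverse problems is known in other settings
\cite{BPS,KLU}. The passage to finitely many stations adapts the dimension count
of Sontag \cite{Sontag}, recently applied to inverse problems in \cite{APSS}.

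Section~\ref{sec:model} fixes the flow model. Section~\ref{sec:expansion} expands
the flow at the trailing edge, and Section~\ref{sec:rigidity} proves the rigidity
theorem. Section~\ref{sec:analytic} treats analytic airfoils and the
incompressible counterexample. Section~\ref{sec:cst} treats CST pressure matching,
and Section~\ref{sec:conclusion} records what remains open.

\section{Kutta flows and Chaplygin's equation}
\label{sec:model}

Points of the plane are written $z=x+iy$. Let $B$ be the closed region bounded by
a Jordan curve, and let $\Omega=\CC\setminus B$. Fix $\gamma>1$, and use the
stagnation sound speed and the stagnation density as units. For a velocity field
$\vv$ with speed $q=|\vv|$, the density, Mach number, and pressure coefficient are
\begin{equation}
\label{eq:gas}
 \rho=\Big(1-\frac{\gamma-1}{2}q^2\Big)^{1/(\gamma-1)},\qquad
 M^2=\frac{q^2}{\rho^{\gamma-1}},\qquad
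 C_p=\frac{2}{\gamma M_\infty^2}\Big(\frac{\rho^\gamma}{\rho_\infty^\gamma}-1\Big).
\end{equation}

\begin{assumption}[Trailing edge]
\label{ass:edge}
Near one of its points, called the edge, $\partial B$ consists of an upper arc
$\Gamma_+(s)$ and a lower arc $\Gamma_-(s)$. They are parametrized by arc length
from the edge and are $C^\infty$ up to $s=0$. The interior angle of $B$, measured
counterclockwise from $\Gamma_+'(0)$ to $\Gamma_-'(0)$, is $\tau\in(0,\pi)$.
\end{assumption}

\begin{assumption}[Kutta flow]
\label{ass:flow}
The bounded measurable field $\vv$ has the following properties.
\begin{enumerate}
\item[(i)] It is curl free in the sense of distributions, $\inf\rho>0$, and
$\rho\vv=(\psi_y,-\psi_x)$ for some $\psi\in C(\overline\Omega)$ that vanishes on
$\partial B$.
\item[(ii)] It is continuous outside a bounded set and has a limit
$\vv_\infty\ne0$ at infinity.
\item[(iii)] In a neighborhood of the edge in $\overline\Omega$ it is continuous,
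and it is $C^\infty$ there except at the edge. On both arcs, for small $s>0$, it
is nonzero and points toward the edge.
\end{enumerate}
\end{assumption}

Condition (i) is the weak form of the full-potential equation and permits shocks.
A Kutta flow is called \emph{subsonic} if $\sup M<1$; this is the setting of the
classical existence and uniqueness theory \cite{Bers54,FG}. At the edge $\vv$ is
tangent to two distinct lines, so it vanishes. Thus every Kutta flow has $M<1$
near the edge, and there $\vv=\nabla\phi$, with $\phi=0$ at the edge.

The local equations are invariant under similarities, reflections, and reversal of
$\vv$. For the local analysis the edge is therefore placed at $0$, with
\begin{equation}
\label{eq:normal}
 \Gamma_\pm'(s)=e^{-i\Theta_\pm(s)},\qquad \Theta_+(0)=0,\qquad \Theta_-(0)=\tau,
\end{equation}
and the fluid is made to move away from the edge along both arcs. Set
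\[
 \beta=2\pi-\tau,\qquad \lambda=\frac{2\pi}{\beta}\in(1,2),\qquad
 n=\frac{2\pi}{\tau}=\frac{\lambda}{\lambda-1}>2 .
\]
The number $n$ need not be an integer.

The hodograph variables $(\sigma,\theta)$ are defined by $v_x-iv_y=qe^{i\theta}$
and $d\sigma=\rho\,dq/q$, with $\sigma-\log q\to0$ as $q\to0$. Wherever they are
coordinates, Chaplygin's equations hold \cite{Bers58}:
\begin{equation}
\label{eq:chaplygin}
 \phi_\sigma=K\psi_\theta,\qquad \phi_\theta=-\psi_\sigma,\qquad
 \LL\psi:=\psi_{\sigma\sigma}+K\psi_{\theta\theta}=0,\qquad
 K(\sigma)=\frac{1-M^2}{\rho^2}.
\end{equation}
Both $K$ and $e^\sigma/q$ are convergent power series in $\xi=e^{2\sigma}$. Put
\[
 \kappa=\kappa_2=\frac{\gamma+1}{4}>\frac12,\qquad
 \kappa_3=\frac{\kappa(1+8\kappa)}{3}.
\]
From \eqref{eq:gas} one finds $K=1-\kappa q^4-\frac23\gamma\kappa q^6+O(q^8)$,
$\sigma=\log q-q^2/4+O(q^4)$, and $(1/q)_{\sigma\sigma}=K/q$. Consequently,
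\begin{equation}
\label{eq:Kq}
 K=1-\kappa\xi^2-\kappa_3\xi^3+\cdots,\qquad
 \frac{e^\sigma}{q}=1-\frac\xi4-\frac\kappa8\xi^2
 +\Big(\frac{\kappa}{96}-\frac{\kappa_3}{24}\Big)\xi^3+\cdots .
\end{equation}
For $\mu>0$, the Chaplygin function $Z_\mu$ is the Frobenius solution of
$Z''=\mu^2KZ$ given by
\begin{equation}
\label{eq:Z}
 Z_\mu=e^{\mu\sigma}\Big(1+\sum_{j\ge2}\alpha_j(\mu)\xi^j\Big),\qquad
 \alpha_j(\mu)=-\frac{\kappa_j\mu^2}{4j(\mu+j)}\quad(j=2,3).
\end{equation}
Thus $\LL$ annihilates $Z_\mu\cos\mu\theta$ and $Z_\mu\sin\mu\theta$.

\section{Expansion of a Kutta flow at the trailing edge}
\label{sec:expansion}

This section shows that the flow near the edge is the flow past a straight wedge
plus corrections with known exponents. Assumptions~\ref{ass:edge}
and~\ref{ass:flow} are in force.

\subsection{Asymptotic notation and an auxiliary lemma}

For a smooth function on a half-strip $(-\infty,t_0)\times[0,b]$, or on a
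half-line, $f=\OO(e^{\alpha t})$ means that $f$ \emph{and each of its derivatives}
are $O(e^{\alpha t})$ as $t\to-\infty$. The function has an \emph{expansion to
order $\alpha$} with exponents in $\Lambda\subset\RR$ if it is a finite sum of
terms $t^le^{\mu t}g(\omega)$, with $\mu\in\Lambda$, $l\in\NN_0$, and $g$ smooth,
plus $\OO(e^{\alpha t})$. The symbol $[\Lambda]$ denotes a function that has such
an expansion to every order, and also the resulting formal series. A function
whose series is zero is called \emph{negligible}.

These series are unique. They may be added, multiplied, and differentiated. When
their exponents are positive, they may also be integrated from $-\infty$ and
substituted into smooth functions by Taylor's formula. The following classical
result is the strip form of Kondrat'ev's theorem \cite{Kondratev,KMR}.

\begin{lemma}[Dirichlet problem in a half-strip]
\label{lem:strip}
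Let $0<\alpha_0<\alpha'<\alpha$ and $f=\OO(e^{\alpha_0t})$. Suppose that
$\Delta f$, $f(\cdot,0)$, and $f(\cdot,b)$ have expansions to order $\alpha$ with
exponents in $\Lambda\subset(\alpha_0,\infty)$. Then $f$ has an expansion to order
$\alpha'$ whose exponents lie in $\Lambda$ or are numbers $j\pi/b\ge\alpha_0$,
$j\in\NN$. If $\Lambda$ is empty, the terms are multiples of
$e^{j\pi t/b}\sin(j\pi\omega/b)$.
\end{lemma}

\subsection{The leading term}

In polar coordinates $(r,\vartheta)$ the fluid near the edge occupies
$\vartheta_+(r)<\vartheta<\vartheta_-(r)$, where $\vartheta_\pm$ are smooth,
$\vartheta_+(0)=0$, and $\vartheta_-(0)=\beta$. Define
\[
 t=\log r,\qquad
 \omega=\beta\,\frac{\vartheta-\vartheta_+(r)}{\vartheta_-(r)-\vartheta_+(r)},
 \qquad\text{so that}\qquad \log z=t+i\omega+\OO(e^t).
\]
The next proof includes a count of the streamlines that meet the edge. For
subsonic flows, a count of this kind appears in \cite{Elling18}.

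\begin{lemma}[Order of vanishing]
\label{lem:order}
Let $w=\phi+i\psi$. For every $\epsilon>0$ and all sufficiently small $r$,
\[
 r^{\lambda+\epsilon}\le|w|\le r^{\lambda-\epsilon}.
\]
\end{lemma}
\begin{proof}
The map $w$ is quasiregular, with dilatation $1/\rho\to1$ at the edge. The
coordinate $\zeta=e^{\pi(t+i\omega)/\beta}$ takes the fluid near the edge onto a
half-disc, also with dilatation tending to $1$. As a function of $\zeta$, $w$ is
continuous, has finite Dirichlet integral, and is real on the diameter. By
reflection it extends to a nonconstant quasiregular map of a disc. Let $j$ be its
local degree at $0$.

For every $k>1$, Sto\"ilow factorization gives $w=\chi^j$ near $0$, with $\chi$ a
$k$-quasiconformal map. Both $\chi$ and $\chi^{-1}$ are locally H\"older
continuous with exponent $1/k$; see \cite{AIM} for these two facts. Hence
$c|\zeta|^{jk}\le|w|\le C|\zeta|^{j/k}$, and it remains to prove that $j=2$.

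The fluid near the edge is divided into $j$ curvilinear sectors in which $\psi$
alternates in sign. Since $w>0$ on both arcs, $j$ is even. In $\Omega$ one has
$\dv(\rho^{-1}\nabla\psi)=0$ weakly, so by the maximum principle every component
of $\{\psi\ne0\}$ is unbounded. Since $\nabla\psi$ has a nonzero limit at
infinity, each of $\{\psi>0\}$ and $\{\psi<0\}$ meets every large circle in a
single arc. Both sets are therefore connected. If $j\ge4$, the first and third
sectors can be joined to form a Jordan curve through the edge on which $\psi$
otherwise has one sign. This curve separates the second sector from the fourth,
which is a contradiction.
\end{proof}

\begin{proposition}[Hodograph coordinates]
\label{prop:leading}
The variables $(\sigma,\theta)$ map a punctured neighborhood of the edge in
$\overline\Omega$ diffeomorphically onto a region
$\{\sigma<\sigma_0,\ \theta_+(\sigma)\le\theta\le\theta_-(\sigma)\}$. The point of
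$\Gamma_\pm$ with coordinate $\sigma$ has arc length
$s_\pm(\sigma)=\OO(e^{(n-1)\sigma})$, and $\theta_\pm=\Theta_\pm(s_\pm)$. After a
dilation of the physical plane,
\begin{equation}
\label{eq:leading}
 \psi=e^{n\sigma}\sin n\theta+\OO(e^{(n+\eta)\sigma})
 \qquad\text{for some }\eta\in(0,1).
\end{equation}
\end{proposition}
\begin{proof}
Near the edge $\rho$ is a smooth function of $|\nabla\psi|^2$. Hence
$\Delta\psi+b^{ij}(\nabla\psi)\psi_{ij}=0$, with smooth coefficients
$b^{ij}(P)=O(|P|^2)$. The function $r^{-1}\psi(rz)$ solves the same equation in
the rescaled fluid part of $\{1/4<|z|<4\}$. The walls of this region are uniformly
smooth, and the coefficients tend uniformly to those of $\Delta$ as $r\to0$. The
local $W^{2,p}$ estimate with $p>2$, followed by Schauder estimates \cite{GT},
bounds each derivative of this function on $\{1/2<|z|<2\}$ by a constant times its
supremum. By Lemma~\ref{lem:order}, $\psi=\OO(e^{(\lambda-\epsilon)t})$ for every
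$\epsilon>0$.

The equation now gives
\[
 \psi_{tt}+\psi_{\omega\omega}
 =\big(\OO(e^t)+\OO(e^{2(\lambda-1-\epsilon)t})\big)\,\OO(e^{(\lambda-\epsilon)t})
 =\OO(e^{(\lambda+2\eta)t})
\]
for small $\epsilon,\eta>0$. By Lemma~\ref{lem:strip},
$\psi=ce^{\lambda t}\sin\lambda\omega+\OO(e^{(\lambda+\eta)t})$. If $c=0$,
integration of $\nabla w$ gives $w=O(r^{\lambda+\eta})$, contrary to
Lemma~\ref{lem:order}. The direction of the flow on $\Gamma_+$ then gives $c>0$.
Differentiation yields
\[
 \sigma+i\theta=\log(c\lambda)+(\lambda-1)(t+i\omega)+\OO(e^{\eta t}).
\]
Far enough to the left this is a $C^1$-small perturbation of a similarity of a
convex half-strip, so it is a diffeomorphism onto its image. Inverting it and
using $(\lambda-1)(n-1)=1$ proves the assertions, with a positive constant in front
of the main term of \eqref{eq:leading}. A dilation makes that constant equal to
$1$.
\end{proof}

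\subsection{The complete expansion}

On each wall $\psi=0$ and $q\,ds=d\phi$. By \eqref{eq:chaplygin}, these conditions
read
\begin{equation}
\label{eq:wall}
 \psi(\sigma,\theta_\pm)=0,\qquad
 q\,s_\pm'=\big(K+(\theta_\pm')^2\big)\,\psi_\theta(\sigma,\theta_\pm).
\end{equation}
The straight wedge has the solution $\psi=Z_n\sin n\theta$, for which both arc
lengths equal
\begin{equation}
\label{eq:ell}
 \ell(\sigma)=n\int_{-\infty}^{\sigma}\frac{KZ_n}{q}\,d\sigma .
\end{equation}

To place all flows on a fixed domain, straighten the curves $\theta=\theta_\pm$
and apply Seeley's extension operator \cite{Seeley}, in the bounded variable, to
the remainder in \eqref{eq:leading}. This extends $\psi$ to
$-1\le\theta\le\tau+1$ and preserves \eqref{eq:leading}. The function
$\LL\psi=\OO(e^{n\sigma})$ vanishes between $\theta_+$ and $\theta_-$, and both
$\theta_+$ and $\theta_--\tau$ are exponentially small. By Taylor's formula,
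$\LL\psi$ is negligible on the straight half-strip $0\le\theta\le\tau$. All
expansions below refer to that half-strip. Values on $\theta=\theta_\pm$ are
computed from them by Taylor's formula at $\theta=0$ and $\theta=\tau$.

Define the discrete sets
\[
 T=\Big\{j_1\frac n2+j_2(n-1)+2j_3:\ j_1,j_2,j_3\in\NN_0,\ j_1+j_2\ge1\Big\},
 \qquad S=T\cup2\NN_0 .
\]
They satisfy $S+S=S$, $S+T=T$, $n-1+S\subset T$, and $\min T=n/2$.

\begin{proposition}[Complete expansion]
\label{prop:expansion}
With the normalization \eqref{eq:leading},
\[
 \psi=Z_n\sin n\theta+[n+T],\qquad s_\pm=\ell+[n-1+T].
\]
In particular, $\theta_+=[T]$ and $\theta_--\tau=[T]$.
\end{proposition}
\begin{proof}
Put $f=\psi-Z_n\sin n\theta=\OO(e^{(n+\eta)\sigma})$. We show by induction on
$\alpha\in\NN_0$ that $f$ and $s_\pm-\ell$ have expansions with the stated
exponents, to orders $n+\alpha$ and $n-1+\alpha$ respectively.
Proposition~\ref{prop:leading} gives the case $\alpha=0$.

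Assume the claim for $\alpha$. Then $\theta_+$ and $\theta_--\tau$ have expansions
to order $n-1+\alpha$ with exponents in $n-1+S$. Up to a negligible function,
$\Delta f=(1-K)f_{\theta\theta}$, which has an expansion to order $n+\alpha+4$
with exponents in $n+T$. The first condition in \eqref{eq:wall} gives, for every
$J$,
\[
 f(\sigma,0)=-\sum_{j=1}^{J-1}\frac{\theta_+^j}{j!}\,\partial_\theta^j\psi(\sigma,0)
 +\OO(e^{(n+J(n-1))\sigma}).
\]
Thus $f(\cdot,0)$ has an expansion to order $n+\alpha+(n-1)$ with exponents in
$n+T$. The same holds for $f(\cdot,\tau)$, because $\sin n\tau=0$.

Since $n-1>1$, Lemma~\ref{lem:strip} expands $f$ to order $n+\alpha+1$. The
exponents that it may add are $jn/2$ with $j\ge3$, and these lie in $n+T$. The
second condition in \eqref{eq:wall}, together with $\cos n\tau=1$, now expands
$s_\pm'-\ell'$ to order $n+\alpha$ with exponents in $n-1+T$. Integration
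completes the induction.
\end{proof}

\section{Rigidity of the trailing edge}
\label{sec:rigidity}

Consider two bodies with Kutta flows of the same gas. Quantities belonging to the
second carry a tilde. Let $q_+(s)$ denote the speed at $\Gamma_+(s)$.

\begin{assumption}[Matching upper-surface data]
\label{ass:data}
There are a function $h\in C^\infty([0,\epsilon])$, with $h(0)=0$ and $h'(0)>0$,
and positive numbers $s_i\to0$ such that $\tilde q_+(h(s_i))=q_+(s_i)$ for all
$i$.
\end{assumption}

\subsection{Compatibility conditions}

Normalize both flows by \eqref{eq:normal} and \eqref{eq:leading}, and rescale $h$
accordingly.

\begin{lemma}[Equal angles]
\label{lem:angles}
Under Assumption~\ref{ass:data}, $\tilde\tau=\tau$, $h'(0)=1$, and
$\tilde s_+-h(s_+)$ is negligible.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:expansion}, $\tilde s_+-h(s_+)$ has an expansion to every
order. It vanishes along a sequence $\sigma_i\to-\infty$, so its series has no
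leading term and is zero. The leading terms of $\tilde s_+$ and $h(s_+)$ are
$\frac{\tilde n}{\tilde n-1}e^{(\tilde n-1)\sigma}$ and
$h'(0)\frac n{n-1}e^{(n-1)\sigma}$. Hence $\tilde n=n$ and $h'(0)=1$.
\end{proof}

For an integer $m\ge1$, set $\nu=n+m(n-1)$ and $\nu_k=\nu+2k$. The function
$F=nZ_n\ell^m$ is $e^{\nu\sigma}$ times a power series in $\xi$. It therefore has
a unique formal expansion
\begin{equation}
\label{eq:Q}
 F=c_m\sum_{k\ge0}Q_kZ_{\nu_k},\qquad Q_0=1,\quad c_m>0,
\end{equation}
whose coefficients depend only on $m$, $\tau$, and $\gamma$.

\begin{proposition}[Compatibility at the first discrepancy]
\label{prop:compat}
Let Assumption~\ref{ass:data} hold. Suppose that, for some $m\ge1$ and
$X,Y,W\in\RR$,
\begin{equation}
\label{eq:XYW}
\begin{gathered}
 h(s)-s=\frac{X}{m+1}s^{m+1}+O(s^{m+2}),\\
 \Theta_+(s)-\tilde\Theta_+(s)=Ys^m+O(s^{m+1}),\qquad
 \Theta_-(s)-\tilde\Theta_-(s)=Ws^m+O(s^{m+1}).
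\end{gathered}
\end{equation}
Then, for every $k\in\NN_0$ with $2k\notin T$,
\begin{equation}
\label{eq:compat}
 Q_k\Big(Y\cos\nu_k\tau+X\,\frac{\sin\nu_k\tau}{\nu_k}-W\Big)=0 .
\end{equation}
\end{proposition}
\begin{proof}
All identities in this proof are identities of formal series. Put
\[
 U=\tilde\psi-\psi,\qquad \delta_\pm=\tilde\theta_\pm-\theta_\pm,\qquad
 e_\pm=\tilde s_\pm-s_\pm .
\]
By Proposition~\ref{prop:expansion}, the averages of $\tilde\psi_\theta$ and
$\tilde\psi_{\theta\theta}$ between $\theta_\pm$ and $\tilde\theta_\pm$ are
$nZ_n+[n+T]$ and $[n+T]$, respectively. Subtracting the wall conditions
\eqref{eq:wall} of the two flows therefore gives
\begin{align}
 U(\sigma,\theta_\pm)&=-\delta_\pm\big(nZ_n+[n+T]\big),\label{eq:I1}\\
 U_\theta(\sigma,\theta_\pm)&=\frac qK\big(1+[T]\big)e_\pm'
 +\delta_\pm\,[n+T]+\delta_\pm'\,[n+T].\label{eq:I2}
\end{align}

\emph{The upper wall.} Lemma~\ref{lem:angles} gives $e_+=h(s_+)-s_+$ and
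$\delta_+=\tilde\Theta_+(h(s_+))-\Theta_+(s_+)$. By \eqref{eq:XYW},
\[
 e_+=\frac{X}{m+1}\ell^{m+1}+[\nu-1+T],\qquad
 \delta_+=-Y\ell^m+[\nu-n+T].
\]
Since $q\ell'/K=nZ_n$, it follows that
\[
 U(\sigma,\theta_+)=YF+[\nu+T],\qquad U_\theta(\sigma,\theta_+)=XF+[\nu+T].
\]

\emph{Crossing the strip.} The series
\[
 U_0=c_m\sum_{k\ge0}Q_kZ_{\nu_k}
 \Big(Y\cos\nu_k\theta+X\,\frac{\sin\nu_k\theta}{\nu_k}\Big)
\]
satisfies $\LL U_0=0$ and has Cauchy data $(YF,XF)$ on $\theta=0$. As
$\theta_+=[T]$, the difference $V=U-U_0$ satisfies $\LL V=0$ and has Cauchy data
$[\nu+T]$ on $\theta=\theta_+$.

We claim that $V=[\nu+T]$. Otherwise let $\mu$ be the least exponent of $V$
outside $\nu+T$, and let $\sigma^le^{\mu\sigma}g(\theta)$, $g\ne0$, be the
corresponding term with $l$ maximal. All smaller exponents lie in $\nu+T$, which
is invariant under addition of $S$. Their terms cannot contribute to the exponent
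$\mu$, either through $K$ or through the substitution $\theta=\theta_+$. Hence
$g''+\mu^2g=0$ and $g(0)=g'(0)=0$, a contradiction. Thus
\begin{equation}
\label{eq:U}
 U=U_0+[\nu+T].
\end{equation}

\emph{The lower wall.} By \eqref{eq:U}, $U=[\nu+S]$. The reciprocal of
$nZ_n+[n+T]$ is $[-n+S]$, so \eqref{eq:I1} gives $\delta_-=[\nu-n+S]$. Then
\eqref{eq:I2} gives $e_-=[\nu-1+S]$, and $\nu-1+S\subset\nu-n+T$. Consequently,
\[
 \delta_-=(\tilde\Theta_--\Theta_-)(\tilde s_-)+\Theta_-(s_-+e_-)-\Theta_-(s_-)
 =-W\ell^m+[\nu-n+T].
\]
Now \eqref{eq:I1} gives $U(\sigma,\theta_-)=WF+[\nu+T]$, whereas \eqref{eq:U}
gives $U(\sigma,\theta_-)=U_0(\sigma,\tau)+[\nu+T]$. If $E_k$ denotes the left side
of \eqref{eq:compat}, then $\sum_kE_kZ_{\nu_k}=[\nu+T]$. The least $k$ with
$E_k\ne0$, if there is one, must satisfy $2k\in T$. Every larger $k$ then
satisfies $2k\in T$ as well.
\end{proof}

\subsection{Nondegeneracy of the conditions}

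The relations \eqref{eq:compat} force $X=Y=W=0$ if three of them are present and
independent. The next two lemmas address these requirements in turn.

\begin{lemma}[Nonvanishing coefficients]
\label{lem:Q}
Let $m\ge1$ and $\gamma>1$. Then $Q_1\ne0$, and $Q_2$ vanishes for at most
finitely many $\tau\in(0,\pi)$. If $\tau<\pi/6$ and $Q_2=0$, then $Q_3>0$.
\end{lemma}
\begin{proof}
Set
\[
 a=\frac{n-1}{4(n+1)},\qquad b=\frac{n-1}{n+2},\qquad c=\frac{n-1}{n+3},\qquad
 R=\frac{\nu+3}{\nu+2}.
\]
Substitution of \eqref{eq:Kq} and \eqref{eq:Z} into \eqref{eq:ell} gives
$\ell=\frac n{n-1}e^{(n-1)\sigma}(1-a\xi+\ell_2\xi^2+\ell_3\xi^3+\cdots)$, where
\[
 \ell_2=-\frac{\kappa b(n+6)}{8},\qquad
 \ell_3=\frac{\kappa b(3n+10)}{96}-\frac{\kappa_3c(2n+15)}{24}.
\]
Comparison of the powers $\xi$, $\xi^2$, and $\xi^3$ in \eqref{eq:Q} yields
$Q_1=-ma\ne0$ and
\begin{align*}
 Q_2&=\alpha_2(n)-\alpha_2(\nu)+m\ell_2+\tbinom m2a^2,\\
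 Q_3&=\alpha_3(n)-\alpha_3(\nu)+m\ell_3
 -ma\big(\alpha_2(n)-\alpha_2(\nu+2)+(m-1)\ell_2\big)-\tbinom m3a^3 .
\end{align*}
Insert $\nu-n=m(n-1)$ and
\[
 \alpha_j(n)-\alpha_j(\mu)
 =\frac{\kappa_j}{4j}(\mu-n)\Big(1-\frac{j^2}{(n+j)(\mu+j)}\Big),\qquad j=2,3.
\]
The result is
\begin{align}
 \frac{2Q_2}{m}&=(m-1)a^2-\kappa bR,\label{eq:Q2}\\
 \frac{Q_3}{m}&=-\frac{(m-1)(m-2)}6a^3
 +\frac{\kappa a}2\Big((m-1)b+\frac{n+4}{3(n+2)}-\frac1{\nu+4}\Big)
 -\frac{3\kappa_3c}{8}\,\frac{\nu+5}{\nu+3}.\label{eq:Q3}
\end{align}
The right side of \eqref{eq:Q2} is a rational function of $n$ with a simple zero
at $n=1$. It is therefore not identically zero and has finitely many zeros.

Suppose that $n>12$ and $Q_2=0$. Using $(m-1)a^2=\kappa bR$ in \eqref{eq:Q3} gives
\[
 \frac{Q_3}{m\kappa}=\frac{\kappa b^2}{a}\,\frac{R(3-R)}6+\frac{abR}6
 +\frac a2\Big(\frac{n+4}{3(n+2)}-\frac1{\nu+4}\Big)
 -\Big(\kappa+\frac18\Big)c\,\frac{\nu+5}{\nu+3}.
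\]
Here $\nu\ge2n-1>23$. Hence $1<R<2$, $R(3-R)\ge2$, $(\nu+5)/(\nu+3)<1.1$, and the
factor multiplying $a/2$ is at least $1/3$. Moreover, $a>c/4$, $b>3/4$, and
$b^2/a=4c\,(1-(n+2)^{-2})>3.9c$. Since $\kappa>1/2$,
\[
 \frac{Q_3}{m\kappa c}>1.3\kappa+\frac7{96}-1.1\Big(\kappa+\frac18\Big)
 >\frac1{10}+\frac7{96}-\frac{11}{80}>0 .\qedhere
\]
\end{proof}

\begin{lemma}[Independence]
\label{lem:convex}
If $\pi\le t_1<t_2<t_3<t_1+\pi$, then the three vectors
$(1,\ \cos t_i,\ t_i^{-1}\sin t_i)$ are linearly independent.
\end{lemma}
\begin{proof}
The plane curve $(x,y)=(\cos t,\ t^{-1}\sin t)$ satisfies
\[
 x'y''-y'x''=\frac1t+\frac{\sin t\cos t}{t^2}-\frac{2\sin^2t}{t^3}>0,
 \qquad t\ge\pi .
\]
For $j\ge1$, its restriction to $[j\pi,(j+1)\pi]$ is thus a graph over $[-1,1]$
that vanishes at both ends. The graph is strictly concave for even $j$ and
strictly convex for odd $j$. Hence on $[j\pi,(j+2)\pi)$ the curve traces the
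boundary of a strictly convex set exactly once. The three parameters lie in one
such interval, so their images are not collinear.
\end{proof}

Let $\mathcal D_m(\tau)$ be the determinant of these three vectors at
$t=\nu_0\tau,\nu_1\tau,\nu_2\tau$. Since
\[
 \nu_k\tau=2\pi(m+1)+(2k-m)\tau>2\pi,
\]
$\mathcal D_m$ is real analytic on $(0,\pi)$. By Lemma~\ref{lem:convex} it is
nonzero for $\tau<\pi/4$. Together with Lemma~\ref{lem:Q}, this shows that the set
\begin{equation}
\label{eq:E}
 \mathcal E_\gamma=\big\{\tau\in[\pi/6,\pi):\ \tau/\pi\in\mathbb Q,
 \text{ or }Q_2\mathcal D_m=0\text{ for some }m\ge1\big\}
\end{equation}
is countable. By definition it contains no angle below $30^\circ$.

\begin{theorem}[Trailing-edge rigidity]
\label{thm:rigid}
Let two bodies and their flows satisfy Assumptions~\ref{ass:edge},
\ref{ass:flow}, and~\ref{ass:data}, and let the first have
$\tau\notin\mathcal E_\gamma$. Then there are $L,z_1\in\CC$, $L\ne0$, such that, in
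the original coordinates, the three functions
\[
 h(s)-|L|s,\qquad \tilde\Gamma_+(|L|s)-L\Gamma_+(s)-z_1,\qquad
 \tilde\Gamma_-(|L|s)-L\Gamma_-(s)-z_1
\]
vanish to infinite order at $s=0$.
\end{theorem}
\begin{proof}
The two normalizations differ by an orientation-preserving similarity. It suffices
to show that, after normalization, $h(s)-s$ and $\Theta_\pm-\tilde\Theta_\pm$
vanish to infinite order. If they do not, Lemma~\ref{lem:angles} shows that
\eqref{eq:XYW} holds for some $m\ge1$ with $(X,Y,W)\ne0$. By
Proposition~\ref{prop:compat}, the nonzero vector $(-W,Y,\tau X)$ is orthogonal to
\[
 \Big(1,\ \cos\nu_k\tau,\ \frac{\sin\nu_k\tau}{\nu_k\tau}\Big)
 \qquad\text{whenever }2k\notin T\text{ and }Q_k\ne0 .
\]

Suppose that $\tau<\pi/6$. Then $\min T=n/2>6$. By Lemma~\ref{lem:Q},
orthogonality holds for $k=0,1,2$ or for $k=0,1,3$. The corresponding numbers
$\nu_k\tau$ differ by at most $6\tau<\pi$, which contradicts
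Lemma~\ref{lem:convex}.

Suppose that $\tau\ge\pi/6$. Then $n$ is irrational, and so is every element of
$T$. Since $Q_1Q_2\ne0$, orthogonality holds for $k=0,1,2$, which contradicts
$\mathcal D_m(\tau)\ne0$.
\end{proof}

\section{Analytic airfoils and the role of compressibility}
\label{sec:analytic}

\subsection{Uniqueness from chordwise pressure data}

\begin{definition}
An \emph{analytic airfoil} is a set $\{0\le x\le1,\ y_-(x)\le y\le y_+(x)\}$,
where $y_\pm$ are continuous on $[0,1]$ and real analytic on $(0,1]$, and
\[
 y_\pm(0)=y_\pm(1)=0,\qquad y_-<y_+\ \text{ on }(0,1),\qquad y_+'(1)<y_-'(1).
\]
Its edge is $z=1$, with angle $\tau=\arctan y_-'(1)-\arctan y_+'(1)$.
\end{definition}

The leading edge may be round or sharp. The class contains the biconvex and closed
symmetric NACA profiles, as well as the CST airfoils \eqref{eq:cst} of every order.
Write $C_p^+(x)$ for the pressure coefficient at $(x,y_+(x))$.

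\begin{theorem}[Upper-surface pressure determines the airfoil]
\label{thm:analytic}
Consider Kutta flows of the same gas past two analytic airfoils, with possibly
different free streams. Let the first airfoil have $\tau\notin\mathcal E_\gamma$,
as is the case when $\tau<\pi/6$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $C_p^+(x_i)=\tilde C_p^+(x_i)$ along a sequence $x_i<1$ tending to $1$.
\item[(b)] Both flows are subsonic, and $C_p^+=\tilde C_p^+$ at infinitely many
points of an interval $[x_0,1)$ with $x_0>0$.
\end{enumerate}
Then $\tilde y_+=y_+$, $\tilde y_-=y_-$, and $\tilde M_\infty=M_\infty$.
\end{theorem}
\begin{proof}
A subsonic flow is analytic up to the analytic parts of the wall \cite{Morrey}. In
case (b), either the points accumulate at $1$ or the two analytic functions agree
on $(0,1)$. Thus (b) implies (a).

Assume (a). At the edge, the pressure coefficient equals
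\[
 \frac2{\gamma M_\infty^2}
 \Big[\Big(1+\frac{\gamma-1}2M_\infty^2\Big)^{\gamma/(\gamma-1)}-1\Big].
\]
This is a difference quotient of a strictly convex function of $M_\infty^2$, so it
is strictly increasing. Hence $\tilde M_\infty=M_\infty$, and by \eqref{eq:gas}
the speeds agree at the stations $x_i$.

Define $h$ by $\re\tilde\Gamma_+(h(s))=\re\Gamma_+(s)$. It is analytic near $0$
and satisfies Assumption~\ref{ass:data}. Theorem~\ref{thm:rigid} and analyticity
give, for small $s$,
\[
 h(s)=|L|s,\qquad \tilde\Gamma_\pm(|L|s)-1=L\big(\Gamma_\pm(s)-1\big).
\]
In particular, $\re\big[(L-1)(\Gamma_+(s)-1)\big]=0$. If $L\ne1$, both upper
surfaces are straight near the edge, so $y_+=\tilde y_+=0$ by analyticity. But then
$\Gamma_+(s)=\tilde\Gamma_+(s)=1-s$ and $h(s)=s$, which forces $L=1$. Hence $L=1$,
and $\tilde y_\pm=y_\pm$ near $x=1$. Analytic continuation finishes the proof.
\end{proof}

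\subsection{Failure of rigidity for incompressible flow}

For incompressible flow, that is, with $\rho\equiv1$ in Assumption~\ref{ass:flow},
one has $K=1$ and $q=e^\sigma$. Then $Q_k=0$ for all $k\ge1$, and only one of the
relations \eqref{eq:compat} survives. The next result shows that the conclusion of
Theorem~\ref{thm:rigid} is lost as well. It concerns data given as a function of
arc length.

\begin{theorem}[Incompressible nonuniqueness]
\label{thm:incompressible}
Let $k\ge1$, and let $J\subset(0,\pi)$ be a nonempty open interval. There is a
$k$-parameter family of analytic airfoils with a common angle $\tau\in J$, and with
incompressible Kutta flows that have a common free stream, such that the upper
surfaces have the same length and the same speed $q_+(s)$ along their whole length.
No two members satisfy the conclusion of Theorem~\ref{thm:rigid} with $h(s)=s$.
\end{theorem}
\begin{proof}
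Start from a biconvex airfoil $y_\pm=\pm bx(1-x)$ with angle in $J$. The map
$u(x)=x+ibx(1-x)$ is conformal on a complex neighborhood of $[0,1]$. Thus
$G_0=1+u^{-1}$ is holomorphic on a thin closed neighborhood of the upper surface
that has connected complement and omits $1/2$. By Runge's theorem,
$(z-\frac12)^2G_0$ is a uniform limit there of polynomials in $(z-\frac12)^{-1}$.
Hence $G_0$ is approximated by rational functions $G$ that have their only pole at
$1/2$ and are $O(z^{-2})$ at infinity.

For a close approximation, $G$ maps an analytic arc, $C^2$-close to the upper
surface, bijectively onto $[1,2]$. Move the endpoints of this arc to $0$ and $1$ by
a similarity close to the identity, and transport $G$ with it. Use the arc as a new
upper surface $\Gamma_+$, and keep the lower surface. The resulting analytic
airfoil $B$ has angle in $J$, its upper surface is not straight, and the pole of
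$G$ lies in its interior.

Map the exterior of $B$ conformally onto the exterior of a disc. Choose the
incidence and circulation of the flow past the disc so that its two stagnation
points are the images of $0$ and $1$. This gives a Kutta flow past $B$, with
complex potential $w$ and with bounded velocity at both corners.

Let $\mathcal P_l$ be the space of real polynomials $P$ of degree at most $l$ with
$P(0)=0$. For $P\in\mathcal P_l$, define
\[
 g_P(z)=\int_0^ze^{iP(G(\zeta))}\,d\zeta .
\]
The integrand is $1+O(\zeta^{-2})$ at infinity and has one finite singularity, so
$g_P$ is single valued. For small $P$, $g_P'$ is uniformly close to $1$ outside a
small disc about the pole, and $g_P$ is injective there.

The derivative of $P\mapsto g_P(1)$ at $P=0$ is
$P\mapsto i\int_{\Gamma_+}P(G)\,dz$, with $\Gamma_+$ oriented from $0$ to $1$. It
is onto $\CC$ for large $l$. Otherwise some $c\ne0$ would satisfy
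$\int_{\Gamma_+}P(G)\re(c\,dz)=0$ for all $P$. These polynomials are dense in
$C([1,2])$, so $\Gamma_+$ would be straight. Hence the equation $g_P(1)=1$ defines
a manifold of dimension $l-2$ near $0\in\mathcal P_l$. Take $l\ge k+2$.

For $P$ in this manifold, $g_P(\partial B)$ bounds an analytic airfoil with the
same angle as $B$. The potential $w\circ g_P^{-1}$ is a Kutta flow past it with the
same free stream. On $\Gamma_+$ one has $|g_P'|=1$, so arc length and speed are
both preserved. The tangent angle changes by $P(G(\Gamma_+(s)))$. For two distinct
polynomials, these changes differ by a nonconstant analytic function of $s$, which
proves the last assertion.
\end{proof}

\section{CST pressure matching with finitely many stations}
\label{sec:cst}

The CST airfoils of order $N$ with closed trailing edge are given by
\begin{equation}
\label{eq:cst}
 y_\pm(x)=\sqrt x\,(1-x)S_\pm(x),\qquad
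 S_\pm(x)=\sum_{j=0}^Na_j^\pm\binom Njx^j(1-x)^{N-j},
\end{equation}
with design vector $\va=(a_j^\pm)\in\RR^d$, $d=2N+2$. A design is called admissible
if $a_0^+>0>a_0^-$ and $S_+>S_-$ on $[0,1]$. Fix a free stream, and let
$\mathcal Z$ be the set of admissible designs that have a subsonic Kutta flow. That
flow is unique, and its stream function satisfies
\begin{equation}
\label{eq:far}
 \psi=\psi_\infty+c\log|z|+O(1),\qquad z\to\infty,
\end{equation}
where $\psi_\infty$ is the linear stream function of the free stream and $c$ is a
constant; see \cite{FG} and \cite[Propositions 1 and 5]{Elling17}. Given a
reference design $\va_*$ and stations $x_1,\dots,x_k\in(0,1)$, the objective of
\cite{MB}, written for the continuous flow model, is
\begin{equation}
\label{eq:J}
 \mathcal J(\va)=\frac12\sum_{i=1}^k\big(C_p^+(x_i;\va)-C_p^+(x_i;\va_*)\big)^2 .
\end{equation}

\subsection{Dependence of the pressure on the design}

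The counting theorem of \cite{Sontag} assumes analytic dependence on the
parameters. The following weaker property is enough here. It uses one additional
real parameter, which accounts for the circulation.

\begin{lemma}[Piecewise Lipschitz dependence]
\label{lem:lipschitz}
The set $\mathcal Z$ is a countable union of sets $\mathcal Z'$, each with a
function $\varpi:\mathcal Z'\to\RR$, such that the following holds. For every
compact interval $I\subset(0,1)$ and every $l\in\NN_0$, there is $C$ with
\[
 \|C_p^+(\cdot\,;\tilde\va)-C_p^+(\cdot\,;\va)\|_{C^l(I)}
 \le C\big(|\tilde\va-\va|+|\varpi(\tilde\va)-\varpi(\va)|\big),
 \qquad \va,\tilde\va\in\mathcal Z'.
\]
\end{lemma}
\begin{proof}
Let $\mathcal Z'$ consist of the designs of $\mathcal Z$ that lie in a small closed
ball of admissible designs and have $\sup M\le1-1/j$. Countably many such sets
cover $\mathcal Z$. Choose $R$ so that their airfoils lie in $|z|<R/4$, and let
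$\varpi(\va)$ be the value of $\psi$ at $z=R$. Put $\varepsilon=|\tilde\va-\va|$
and $\varepsilon_1=\varepsilon+|\varpi(\tilde\va)-\varpi(\va)|$.

The contour has the parametrization $t\mapsto t^2+i|t|(1-t^2)S_\pm(t^2)$ for
$\pm t\in[0,1]$. It is uniformly bi-Lipschitz on the circle obtained by identifying
$t=1$ with $t=-1$. The displacement between points of the two contours with the
same $t$ therefore has Lipschitz norm at most $C\varepsilon$. Extend it to the
plane, with support in $|z|<R/2$ and a bound of the same form, and add the
identity. If the ball is small, the result is a bi-Lipschitz homeomorphism $\Phi$
with $\Phi(\Omega)=\tilde\Omega$.

The stream functions solve $\dv\mathbf g(\nabla\psi)=0$, where
$\mathbf g(P)=P/\rho$ and $\rho$ is the subsonic density with $\rho q=|P|$. The
matrix $D\mathbf g$ is symmetric, with eigenvalues $1/\rho$ and
$1/(\rho(1-M^2))$. It is thus uniformly elliptic on the disc of gradients allowed
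in $\mathcal Z'$. Pull back the equation for $\tilde\psi$ by $\Phi$ and subtract
the equation for $\psi$. For $H=\tilde\psi\circ\Phi-\psi$ this gives
\[
 \dv(A\nabla H)=\dv\mathbf f\ \text{ in }\Omega,\qquad H=0\ \text{ on }\partial B,
\]
where $A$ is bounded and uniformly elliptic, $|\mathbf f|\le C\varepsilon$, and
$\mathbf f$ is supported in $|z|\le R/2$.

An inversion about a point interior to all the airfoils turns this into a problem
of the same type on a bounded Lipschitz domain, punctured at the image of infinity.
Let $H_0$ be the variational solution on the unpunctured domain. It is continuous
up to the boundary and satisfies $|H_0|\le C\varepsilon$ \cite[Chapter 8]{GT}. The
remainder $H_1=H-H_0$ solves the homogeneous problem, and by \eqref{eq:far} it
equals $c\log|z|+O(1)$ at infinity. If $c\ne0$, the maximum principle shows that
$H_1$ has one sign. If $c=0$, the puncture is a removable singularity and $H_1=0$.
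Harnack's inequality on $|z|=R$ and the maximum principle now give
\[
 \sup_{\Omega\cap\{|z|\le R\}}|H|\le C\varepsilon+C|H_1(R)|\le C\varepsilon_1 .
\]

Finally, let $\Psi(x,y)=\psi(x,y_+(x)+y)$ for $x$ near $I$ and small $y\ge0$, and
define $\tilde\Psi$ in the same way. Since $\nabla\tilde\psi$ is uniformly bounded,
$|\tilde\Psi-\Psi|\le C\varepsilon_1$. Boundary regularity for uniformly elliptic
quasilinear equations \cite{GT} bounds both functions uniformly in every $C^l$.
Their difference vanishes on $y=0$ and solves a linear elliptic equation with
uniformly smooth coefficients, whose right side is $O(\varepsilon)$ in every $C^l$.
Schauder estimates bound the difference by $C\varepsilon_1$ in $C^{l+1}$ on a
smaller rectangle. Since $C_p$ is a smooth function of $|\nabla\psi|^2$, the lemma
follows.
\end{proof}

\subsection{Uniqueness of the global minimizer}

\begin{theorem}[Finitely many stations]
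\label{thm:stations}
Let $\va_*\in\mathcal Z$ have $\tau\notin\mathcal E_\gamma$, and let $k\ge d+2$.
For Lebesgue-almost every $(x_1,\dots,x_k)\in(0,1)^k$, the design $\va_*$ is the
unique global minimizer of \eqref{eq:J} on $\mathcal Z$. If $k\ge2d+3$, almost
every choice of stations has this property for all such $\va_*$ simultaneously.
\end{theorem}
\begin{proof}
Fix a set $\mathcal Z'$ from Lemma~\ref{lem:lipschitz}. For
$\va\in\mathcal Z'\setminus\{\va_*\}$, put
\[
 \vp=(\va,\varpi(\va))\in\RR^{d+1},\qquad
 f(x;\vp)=C_p^+(x;\va)-C_p^+(x;\va_*).
\]
The function $f(\cdot\,;\vp)$ is analytic on $(0,1)$, and by
Theorem~\ref{thm:analytic} it is not identically zero. Suppose that it vanishes at
$x_1,\dots,x_k$. Each zero has finite order. Hence there are integers $l_i\ge0$ and
$j\ge1$, and compact intervals $I_i\subset(0,1)$ with rational endpoints, such that
\begin{equation}
\label{eq:zeros}
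 x_i\in I_i,\qquad \partial_x^{l_i}f(x_i;\vp)=0,\qquad
 |\partial_x^{l_i+1}f(\cdot\,;\vp)|\ge1/j\ \text{ on }I_i .
\end{equation}
There are countably many choices of $\mathcal Z'$, $(l_i)$, $(I_i)$, and $j$. Fix
one. If $(\vp,(x_i))$ and $(\tilde\vp,(\tilde x_i))$ both satisfy
\eqref{eq:zeros}, the mean value theorem and Lemma~\ref{lem:lipschitz} give
\[
 |x_i-\tilde x_i|\le j\,\big|\partial_x^{l_i}f(\tilde x_i;\vp)
 -\partial_x^{l_i}f(\tilde x_i;\tilde\vp)\big|\le C|\vp-\tilde\vp| .
\]
Thus the station vectors for which $\mathcal J$ has a second zero lie in a
countable union of Lipschitz images of subsets of $\RR^{d+1}$. This union is a null
set when $k>d+1$. For the last assertion, apply the same argument to pairs of
distinct designs, with parameters in $\RR^{2d+2}$.
\end{proof}

In \cite{MB}, $d=12$ and the NACA0012 reference design has
$a_5^\pm=\pm0.14382457$. Its angle is $\tau=2\arctan a_5^+\approx16.4^\circ$.
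Whenever its flow is subsonic, almost every choice of fourteen upper-surface
stations therefore distinguishes it from every other design in $\mathcal Z$.

\section{Conclusion}
\label{sec:conclusion}

At a wedge-shaped trailing edge, the compressibility corrections tie the two
surfaces of an airfoil to the pressure on one of them. As a result, upper-surface
data determine an analytic airfoil, and finitely many generic stations determine a
subsonic CST airfoil. The underlying rigidity is absent from the incompressible
model.

The results concern exact data and the continuous equations. They give no stability
estimate, do not exclude local minimizers of \eqref{eq:J}, and do not certify a
particular mesh or set of stations. Cusped edges are not covered, and the station
counts are not claimed to be optimal. It also remains open whether rigidity
actually fails at any angle in $\mathcal E_\gamma$.

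\end{document}
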